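\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Unbounded Depth Beyond the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which polynomial width patterns allow a plain multilayer perceptron to use a learning rate that does not shrink with depth. We work with Terj\'ek's parameterization and gradient scaling, in which the $j$th hidden layer from the output has width $j^r m$. For $r>5/2$, we prove that features and outputs are bounded uniformly in depth and in $m$, for any fixed learning rate, minibatch size and number of steps. This holds even though the learning rate can exceed the edge of stability by a factor proportional to the depth. For ReLU networks with $r\in\{0,1,2\}$ it fails at every learning rate: the quadratic pattern survives the first step, but after the second its features grow like a power of the depth. Among integer exponents, the stable ones are therefore exactly $r\geq3$.
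\end{abstract}

\section{Introduction}\label{intro}
Neural networks are routinely trained at learning rates $\eta$ for which the quadratic model of the loss predicts no descent. In terms of the sharpness $S$, they operate at or past the Edge of Stability (EOS) $\frac12\eta S=1$ \citep{Cohen2021,Lewkowycz2020}. Depth makes this harder to explain. Every layer contributes to the sharpness, so existing theory either divides the learning rate by a power of the depth or introduces scaled residual connections. \citet{Terjek2025} suggested changing the widths instead. His Normalized Update Parameterization ($\nu$P) gives the $j$th hidden layer from the output of a multilayer perceptron (MLP) the width $j^rm$. Combining it with a layerwise scaling of stochastic gradient descent (SGD), he trained networks with eight hidden layers far past the EOS, and found $r=2$ to work best among $r\in\{0,1,2\}$.

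We ask whether widths alone can make one learning rate safe at all depths, and if so, for which $r$. Expanding the loss in $\eta$ does not answer this, since already the first order term grows linearly with depth for every $r$. We follow the actual iterates at finite width instead. The answer is that cubic widths suffice and quadratic widths narrowly fail. Stability comes from neurons changing sign, an effect that no derivative of the loss records.

We review the literature in \S~\ref{related} and summarize our results in \S~\ref{contribs}. The setting and the theorems are in \S~\ref{main}, and \S~\ref{conclusion} describes what remains open. All proofs are in Appendix~\ref{proofs}.

\subsection{Related work}\label{related}
\citet{Cohen2021} documented the EOS, and \citet{Damian2023} explained it through a feedback caused by third derivatives. \citet{Lewkowycz2020} analyzed learning rates that are too large from the first step. \citet{Wu2024} and \citet{Cai2024} obtained guarantees for large steps in logistic regression and two layer networks. \citet{Terjek2025} computed three Taylor coefficients of the loss under $\nu$P and used them to motivate his scaling, whose stability he supported by experiments.

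\citet{Yang2021} introduced $\mu$P, the case $r=0$, which makes learning rates independent of width. For ReLU MLPs of depth $l$, \citet{Jelassi2023} derived the learning rate $l^{-3/2}$ from the linearization of one step, and \citet{Chizat2024} refined such scalings using infinitesimal steps. \citet{AllenZhu2019} controlled finite perturbations of the weights, provided that they are polynomially small in $l$. Large depth analyses of several steps mostly concern residual networks \citep{Yang2024,Bordelon2024,Yao2025,Pot2026}. We know of no earlier bound on the training of a plain MLP that is uniform in depth at a fixed learning rate in the rich regime.

At initialization, \citet{Hanin2018} showed that the sum of the reciprocal widths controls fluctuations, and \citet{TerjekGS2025} used quadratically increasing widths to make the tangent kernel concentrate. Two further facts about initialization lie behind our argument: angles between features contract slowly with depth \citep{Cho2009,Hayou2019}, and gradients decorrelate when activation patterns differ \citep{Balduzzi2017}. We also use the Gaussian conditioning method of \citet{Bolthausen2014} and \citet{Bayati2011}, in a finite dimensional form close to those of \citet{Li2022} and \citet{Reeves2025}.

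\subsection{Contributions}\label{contribs}
We prove
\begin{itemize}
\item a bound on features and outputs for $r>5/2$ that holds at every depth and every width scale, for arbitrary data and losses and any fixed learning rate, minibatch size and number of steps,
\item a bound on soft ranks showing that, after an initial segment of layers, they stay close to $1$ except near the output, and
\item matching upper and lower bounds on the logarithm of the feature norm after two steps, which reveal an instability at $r=2$ that is absent after one step and complete the classification of integer exponents for the ReLU.
\end{itemize}

\section{Unbounded depth beyond the Edge of Stability}\label{main}

We first recall the setting of \citet{Terjek2025}. The depth $l\geq1$ and the width scale $m\geq1$ will vary, while the input and output dimensions $m_0$ and $m_{l+1}$ stay fixed. For $k\in[1:l]=\{1,\dots,l\}$, put $j_k=l-k+1$ and $m_k=\lceil j_k^rm\rceil$. The original definition has $r\in\N$, and we also allow all real $r\geq1$.

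\begin{definition}[$\nu$P]
Let $\phi(s)=as+b|s|$ and $\phi'(s)=a+b\sgn(s)$. The matrices $\theta_k\in\R^{m_k\times m_{k-1}}$, $k\in[1:l+1]$, start with independent $\mathcal N(0,\sigma^2/m)$ entries, where $\sigma=(a^2+b^2)^{-1/2}$. For a sample $(x,y)$ and a differentiable loss $\ell$, the forward vectors, the output and the backward vectors are
\begin{align*}
f_0&=x, & f_k&=m_k^{-1/2}\phi(m^{1/2}\theta_kf_{k-1}), \qquad N=\theta_{l+1}f_l,\\
b_{l+1}&=\nabla\ell(N,y), & b_k&=m_k^{-1/2}\phi'(m^{1/2}\theta_kf_{k-1})\odot m^{1/2}\theta_{k+1}^*b_{k+1}.
\end{align*}
\end{definition}

The ReLU is $a=b=\frac12$. At step $t$ we receive a minibatch $(x_{i,t},y_{i,t})$, $i\in[1:n]$, with nonzero inputs, drawn independently of the initialization. We write $\Ell_t$ for its mean loss and $f_{k,i,t}$, $N_{i,t}$, $b_{k,i,t}$ for the quantities computed with the current matrices $\theta_{k,t}$.

\begin{definition}[Scaled SGD]
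Let $\theta_{k,t+1}=\theta_{k,t}-\eta\xi_{k,t}\nabla_{k,t}$, where
\[
\nabla_{k,t}=\frac1n\sum_{i=1}^nb_{k,i,t}\otimes f_{k-1,i,t},\qquad
\xi_{k,t}=\Big(\frac1n\sum_{i=1}^n\|f_{k-1,i,t}\|^2\Big)^{-1/2}\Big(\frac1n\sum_{i=1}^n\|b_{k,i,t}\|^2\Big)^{-1/2}.
\]
A layer is left unchanged if one of the sums in $\xi_{k,t}$ vanishes.
\end{definition}

The effective sharpness is the ratio of directional derivatives $S_t=\partial_U^2\Ell_t/\partial_U\Ell_t$ along $U=[\xi_{k,t}\nabla_{k,t}]_k$. The soft rank of the Gram matrix $F_{k,t}$ of $f_{k,1,t},\dots,f_{k,n,t}$ is $R(F_{k,t})=\tr(F_{k,t})^2/\tr(F_{k,t}^2)$.

\begin{definition}[Depth stability]
The exponent $r$ is depth stable at the learning rate $\eta$ if for every dataset, loss, $n$, $T$ and $\delta>0$ there is $C$ such that, for all $l$ and $m$, scaled SGD satisfies
\begin{equation}\label{eq:stable}
\max_{k\in[1:l]}\|f_{k,i,t}\|+\|N_{i,t}\|\leq C\|x_{i,t}\|\quad\text{for all }i\in[1:n]\text{ and }t\in[0:T]
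\end{equation}
with probability at least $1-\delta$.
\end{definition}

Our positive result uses only two properties of the optimizer.

\begin{definition}[Bounded training rule]
A training rule is $\Lambda$-bounded up to time $T$ if the following hold for all $k$ and $t\leq T$. The operator norm of $\theta_{k,t}-\theta_{k,0}$ is at most $\Lambda$. This matrix is a linear combination of the $b_{k,i_1,t_1}\otimes f_{k-1,i_2,t_2}$ with $t_1,t_2<t$, whose coefficients are measurable functions of the data, forward vectors, outputs and backward vectors of the steps before $t$.
\end{definition}

By Cauchy--Schwarz, scaled SGD is $\eta T$-bounded. Its momentum version, layerwise gradient clipping and the orthogonalized updates of Muon \citep{Jordan2024} are bounded rules as well. The following is our main result.

\begin{theorem}[Stability at Every Depth]\label{thm:stable}
Let $b\neq0$, $r>\frac52$ and $\frac12<\alpha<\min\{\frac r5,1\}$. For all $n,T,\Lambda$ and $\delta>0$ there is a constant $C$, independent of $l$, $m$, the data and the loss, such that under any $\Lambda$-bounded rule the following hold with probability at least $1-\delta$, for all $i\in[1:n]$ and $t\in[0:T]$.
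\begin{enumerate}[(i)]
\item The bound \eqref{eq:stable} is satisfied.
\item For $k\leq l-C$, we have $\|f_{k,i,t}\|\geq\|x_{i,t}\|/C$.
\item For $l^\alpha\leq k\leq l-C$, the angle between any two forward vectors of layer $k$ computed up to time $T$ is at most $Cj_k^{-\alpha}$, and $R(F_{k,t})\leq1+Cj_k^{-2\alpha}$.
\end{enumerate}
\end{theorem}

No limit is taken and $\Lambda$ need not be small. The theorem holds even for $m=1$. To see that the regime it describes is neither classical nor lazy, it is enough to look at the simplest problem.

\begin{definition}[One point problem]
This is scaled SGD with $n=m_{l+1}=1$, a single input of norm $1$ and the loss $\ell(z)=\log(1+e^{-z})$. We omit the index $i$.
\end{definition}

\begin{proposition}[Position Relative to the EOS]\label{prop:eos}
In the one point problem, fix $r$, $\eta$ and $l$, and take limits in probability as $m\to\infty$.
\begin{enumerate}[(i)]
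\item For the ReLU, $\frac12\eta S_0\to\frac14\eta(l+1)$.
\item For the ReLU, $N_0\to0$ and $\lim N_1\geq\eta/\pi$. The limiting angle between $f_{l,0}$ and $f_{l,1}$ is bounded below by a positive constant independent of $l$.
\item For the identity activation, $N_1\to\eta(l+1)$.
\end{enumerate}
\end{proposition}

Thus a deep network with cubic widths can start arbitrarily far past the EOS, lower its loss and move its features by amounts that do not vanish with depth, and still remain bounded. Part (iii) shows that wide early layers do not achieve this by themselves. For linear networks no exponent is depth stable.

Here is an informal account of the role of the nonlinearity. At distance $j$ from the output, a normalized preactivation is a Gaussian vector plus a vector $v$ in the span of earlier backward vectors. The update of this layer adds only about $j^{-r/2}$ to the size $c$ of $v$. However, the initial weights hand $v$ on to the next layer, so the contributions of all layers accumulate. As $v$ grows, it turns the features by an angle $\vartheta$. A fraction of order $\vartheta$ of the neurons then changes sign, and a fraction of the same order of $v$ is lost in each layer. The balance $c\vartheta\approx j^{-r/2}$, $c^2\approx\vartheta^3$ gives $\vartheta\approx j^{-r/5}$. On average, the logarithm of the feature norm changes by $O(\vartheta^2)$ per layer, which is summable when $r>5/2$.

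We turn to the smaller exponents.

\begin{theorem}[Explosion at the Second Step]\label{thm:unstable}
In the one point problem with the ReLU and any $\eta>0$, the norms $\|f_{l,t}\|$, $t\in\{1,2\}$, converge in probability to constants $\Phi_{l,t}$ as $m\to\infty$. There are $\kappa,C>0$ such that the following hold for all large $l$. If $r=0$, then $\log\Phi_{l,1}\geq\kappa l$. If $1\leq r<\frac52$, then
\[
0\leq\log\Phi_{l,1}\leq C\sum_{j=1}^lj^{-3r/5}
\qquad\text{and}\qquad
\kappa\sum_{j=1}^lj^{-r/2}-C\leq\log\Phi_{l,2}\leq C\sum_{j=1}^lj^{-r/2}.
\]
\end{theorem}

After two steps the features have norm $e^{\Theta(\sqrt l)}$ for $r=1$ and $l^{\Theta(1)}$ for $r=2$, although for $r=2$ they are still bounded after one step. The cause is an interaction between the ReLU and the gradient scaling. The first step perturbs only the active neurons directly, so it switches more neurons off than on. The next backward vector therefore shrinks from layer to layer, until its cosine with the preactivation is of order $j^{-r/5}$. The scaling restores it to unit length, and the second step stretches layer $j$ by a factor $1+\Theta(j^{-r/2})$. The two theorems together settle the question for the original family of width patterns.

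\begin{corollary}[Classification of Width Exponents]
For the ReLU and any $\eta>0$, an exponent $r\in\N$ is depth stable if and only if $r\geq3$.
\end{corollary}

The ordering of $r=0,1,2$ agrees with the experiments of \citet{Terjek2025}. The quadratic pattern is far better than the other two, but it lies exactly on the boundary of the second step instability.

\section{Limitations and future directions}\label{conclusion}
Our bounds concern a fixed number of steps, and the constants deteriorate quickly with $nT$ and $\eta$. They do not imply convergence. In view of Theorem~\ref{thm:stable}(iii), we expect the time needed to separate different inputs to grow with depth. The classification is complete for integer exponents only. For real exponents the range $2<r\leq\frac52$ is open, and Theorem~\ref{thm:unstable} leads us to conjecture that it is stable. The explosion is proved for the ReLU at large $m$ and relies on $ab\neq0$, so the absolute value may have a lower threshold. Finally, cubic widths are expensive. It would be useful to know whether a modified scaling can remove the second step instability for quadratic widths.

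\appendix

\section{Proofs and additional results}\label{proofs}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\hat f=f/\|f\|$. The positive constants $C$ and $\kappa$ may change from line to line, and never depend on $l$, $m$ or $k$. The relation $u\asymp v$ means $\kappa v\leq u\leq Cv$. When the layer index $k$ is omitted, a subscript $+$ refers to layer $k+1$.

Replacing $(\phi,\theta,\eta,\Lambda)$ by $(\sigma\phi,\theta/\sigma,\eta/\sigma,\Lambda/\sigma)$ leaves the forward vectors unchanged and divides the output by $\sigma$, which we absorb in the loss. So we assume $a^2+b^2=1$. Then $G_k=m^{1/2}\theta_{k,0}$ is a standard Gaussian matrix, $|\phi'|\leq\sqrt2$, and both $\phi^2$ and $\phi'^2$ have Gaussian mean $1$. The function $\psi=\phi\phi'$ is Lipschitz, so
\begin{equation}\label{eq:square}
\phi(\chi+v)^2=\phi(\chi)^2+2\psi(\chi)v+O(v^2).
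\end{equation}

We condition on the data and list the $\bar n=n(T+1)$ pairs $(i,t)$ chronologically as passes $s\in[0:\bar n-1]$. Each pass is a forward computation followed by a backward one. Let $e_{k,s}$ and $o_{k,s}$ be the results of Gram--Schmidt orthonormalization applied to $(f_{k,s})_s$ and $(b_{k,s})_s$, with the value $0$ whenever a vector lies in the span of its predecessors. They form the columns of matrices $E_k$ and $O_k$.

\begin{proposition}[Gaussian Representation]\label{prop:rep}
On an extension of the probability space there are independent standard Gaussian matrices $\bX_k\in\R^{m_k\times\bar n}$ and $\bY_{k-1}\in\R^{m_{k-1}\times\bar n}$, $k\in[1:l+1]$, such that for $f=f_{k-1,s}$ and $g=b_{k,s}$,
\begin{align*}
G_kf&=\bX_kE_{k-1}^*f+\sum_{s'<s}\big(\bY_{k-1}^*f-\Gamma_kE_{k-1}^*f\big)_{s'}\,o_{k,s'},\\
G_k^*g&=\bY_{k-1}O_k^*g+\sum_{s'\leq s}\big(\bX_k^*g-\Gamma_k^*O_k^*g\big)_{s'}\,e_{k-1,s'}.
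\end{align*}
The law of each entry of $\Gamma_k\in\R^{\bar n\times\bar n}$ is a mixture of $\mathcal N(0,1)$ and the point mass at $0$.
\end{proposition}
\begin{proof}
We drop layer indices and use subscripts for columns. Training accesses $G$ only through the queries $Ge_s$ and $G^*o_s$, and each query is determined by the answers to earlier ones. Let $Q_e$ and $Q_o$ project onto the orthogonal complements of the vectors queried so far. Orthogonal components of a standard Gaussian are independent. By induction over the queries, the matrices $Q_oGQ_e$ of the different layers are therefore, given the past, independent projections of standard Gaussian matrices.

If $e_s\neq0$, define $\bX_s$ by adding to $Q_oGe_s$ an independent standard Gaussian on the kernel of $Q_o$. Define $\bY_s$ from $Q_eG^*o_s$ in the same way. For a zero query, take a new standard Gaussian vector. Each of these columns is standard Gaussian and independent of the past. For nonzero queries, the construction gives
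\[
Ge_s=\bX_s+\sum_{s'<s}\langle o_{s'},Ge_s-\bX_s\rangle o_{s'},\qquad
G^*o_s=\bY_s+\sum_{s'\leq s}\langle e_{s'},G^*o_s-\bY_s\rangle e_{s'}.
\]
Hence, if both vectors are nonzero, $\langle o_{s'},Ge_s\rangle$ equals $\langle\bY_{s'},e_s\rangle$ for $s'<s$ and $\langle o_{s'},\bX_s\rangle$ for $s'\geq s$. Substitute this and expand $f$ and $g$ in the two orthonormal families. We obtain the claim with $\Gamma_{s',s}=\langle o_{s'},\bX_s\rangle$ for $s'<s$ and $\Gamma_{s',s}=\langle\bY_{s'},e_s\rangle$ for $s'\geq s$. Each entry pairs a new Gaussian vector with an earlier vector of norm $0$ or $1$.
\end{proof}

We identify a neuron of layer $k$ with the corresponding row $\zeta=(X,Y)\in\R^{2\bar n}$ of $[\bX_k,\bY_k]$. Let $\hE$, $\hP$ and $\|\cdot\|_2$ denote the mean, the proportion and the root mean square over the neurons of that layer. Let $\E$ denote the mean over a standard Gaussian $\zeta$, with all coefficients held fixed.

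Let $\mathcal F$ consist of the functions $Q1_\Sigma$ that are bounded in absolute value by $1+\|\zeta\|^2$, where $Q$ is a polynomial of degree at most $2$ and $\Sigma$ is an intersection of at most six open or closed affine halfspaces. For $r\geq1$, fix $\alpha\in(0,1)$ with $\alpha\leq r/5$, and put
\[
\tau_k=j_k^{-\alpha},\qquad k_0=\lceil l^\alpha\rceil,\qquad
\delta_k=\sup_{F\in\mathcal F}|\hE F-\E F|+m_k^{-1/2}\big(\|\Gamma_k\|+1_{k=1}\|\bY_0\|\big).
\]
We call an outcome $K$-regular if $\|G_{l+1}\|\leq Km^{1/2}$ and every hidden layer satisfies
\[
\delta_k\leq K\tau_k^{5/2},\qquad\hE\|\zeta\|^8\leq K,\qquad\|G_k\|\leq Km_k^{1/2}.
\]
On such an outcome, every pass obeys
\begin{equation}\label{eq:crude}
\|f_k\|\leq C\|f_{k-1}\|,\qquad\|N\|\leq C\|f_l\|,\qquad\|b_k\|\leq C\|b_{k+1}\|.
\end{equation}

\begin{proposition}[Regularity]\label{prop:reg}
If $\alpha<r/5$, the probability of $K$-regularity tends to $1$ as $K\to\infty$, uniformly in $l$ and $m$. If $\alpha=r/5$, there is a $K$ such that for every $l$ it tends to $1$ as $m\to\infty$.
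\end{proposition}
\begin{proof}
The subgraphs of the members of $\mathcal F$ are defined by boundedly many quadratic inequalities, so $\mathcal F$ is a finitely parameterized VC subgraph class. For such a class and $p\geq2$, the $L^p$ norm of $\sup_F|\hE F-\E F|$ is at most $C_pm_k^{-1/2}$ times the $L^p$ norm of the envelope \citep[Theorems 2.6.7 and 2.14.1]{VW1996}. Thus $\delta_k$ has $L^p$ norm at most $C_pm_k^{-1/2}$. The condition on $\delta_k$ fails with probability at most $C_pK^{-p}m^{-p/2}j_k^{-p(r-5\alpha)/2}$. For $\alpha<r/5$ this is summable over the layers when $p$ is large, and for $\alpha=r/5$ it vanishes as $m\to\infty$.

For large $K$, a fourth moment bound shows that the moment condition fails with probability at most $CK^{-4}m_k^{-2}$. Since $m_{k-1}\leq Cm_k$, the Gaussian operator norm bound shows that the condition on $G_k$ fails with probability at most $e^{-\kappa K^2m_k}$, and similarly for $G_{l+1}$. These bounds are summable too.
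\end{proof}

The next two propositions are deterministic. They concern a $K$-regular outcome with $b\neq0$, and their constants may depend on $K$. Fix a pass $s$ and a layer $k$ with $f_{k-1,s}\neq0$ and $f_{k-1,0}\neq0$. By Proposition~\ref{prop:rep}, the normalized preactivation of this pass is
\[
h=m^{1/2}\theta_k\hat f_{k-1,s}=\chi+v,\qquad\chi=\langle X,E_{k-1}^*\hat f_{k-1,s}\rangle,\qquad v\in\operatorname{span}\{b_{k,s'}:s'<s\}.
\]
For pass $0$ it is the coordinate $X_0$. Define
\[
c=\|v\|_2,\quad\bar c=c+\tau^{3/2},\quad\vartheta=\|\hat f_{k-1,s}-\hat f_{k-1,0}\|,\quad q=\hE\phi(h)^2=\frac{\|f_{k,s}\|^2}{\|f_{k-1,s}\|^2},
\]
and let $\Omega_s$ be the set of neurons with $\sgn h\neq\sgn X_0$. Under $\E$, the variable $\chi$ is standard Gaussian and $\E(\chi-X_0)^2=\vartheta^2$.

\begin{proposition}[One Layer]\label{prop:layer}
There is $J$ such that if $k\leq l-J$ and $c\leq\tau^{4/3}$, then some $d\in[\tau^{1/2}\bar c,C\bar c]$ satisfies
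\begin{gather}
|q-1|\leq Cd,\label{eq:q}\\
c_+^2\leq c^2-\tfrac12d^2+C\tau\bar c^2,\label{eq:c}\\
\kappa c^2-C(\vartheta^3+\vartheta d+d^2)\leq\vartheta_+^2-\vartheta^2\leq-\kappa\vartheta^3+C(\vartheta d+c^2).\label{eq:angle}
\end{gather}
If moreover $\vartheta\leq1$ and $\hP(\Omega_{s'})\leq K'\tau$ for all $s'<s$, then, with $C$ and $J$ depending also on $K'$,
\begin{equation}\label{eq:damp}
c^2\vartheta\leq Cd^2.
\end{equation}
\end{proposition}
\begin{proof}
We take $J$ large, so that $\tau$ is small. Put
\[
w=\hE[Y\phi(h)],\quad W=\langle Y,w\rangle,\quad g=\phi'(\chi)W,\quad d^2=\|v-g\|_2^2+\tau\bar c^2.
\]
Since $\E[Y\phi(\chi)]=0$, regularity gives $\|w\|\leq C\tau^{5/2}+Cc\leq C\bar c$. It also gives $\|g\|_2^2=(1+O(\tau^{5/2}))\|w\|^2$. Consequently
\[
d\leq C\bar c\leq C\tau^{4/3},\qquad c^2\leq\tau^2\leq d,\qquad c\leq2\|w\|+d.
\]
Insert $v=g+(v-g)$ into \eqref{eq:square}. As $\E[\psi(\chi)g]=0$, we get \eqref{eq:q}.

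\emph{The remainder.} Let $Z=\phi(h)-\phi(\chi)-\phi'(\chi)v$. Then $|Z|\leq2|v|1_\Sigma$ with $\Sigma=\{|v|\geq|\chi|\}$. We bound $W$ on $\Sigma$ in three parts. Regularity gives
\[
\hE[W^21_{|\chi|\leq2\tau}]\leq C\tau\bar c^2,\qquad
\hE[W^21_{|W|>\tau^{7/6}}]\leq K\tau^{-7}\|w\|^8\leq C\tau\bar c^2.
\]
On the rest of $\Sigma$ we have $|v-g|\geq\tau/2$, so $|W|\leq2\tau^{1/6}|v-g|$. Hence $\|W1_\Sigma\|_2\leq C\tau^{1/2}\bar c+2\tau^{1/6}d$. Using $|v|\leq\sqrt2|W|+|v-g|$, we conclude that
\begin{equation}\label{eq:rem}
\|Z\|_2\leq Cd,\qquad2|\hE[WZ]|\leq\tfrac12d^2+C\tau\bar c^2.
\end{equation}

\emph{The next perturbation.} We have
\[
2\|w\|^2=2\hE[W\phi(h)]=2\hE[W\phi(\chi)]+\big(c^2+\|g\|_2^2-\|v-g\|_2^2\big)+2\hE[WZ].
\]
The first term on the right is $O(\tau^{5/2}\bar c)=O(\tau\bar c^2)$. Therefore $\|w\|^2\leq c^2-\frac12d^2+C\tau\bar c^2$. Since $\bY_k^*\hat f_{k,s}=(m_k/q)^{1/2}w$, Proposition~\ref{prop:rep} gives
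\[
c_+\leq m_{k+1}^{-1/2}\big((m_k/q)^{1/2}\|w\|+\|\Gamma_{k+1}\|+m^{1/2}\Lambda\big)\leq(1+C\tau)\|w\|+C\tau^{5/2}.
\]
Here we used $m_k/m_{k+1}=1+O(1/j_k)$ and $1/j_k\leq\tau$. Squaring proves \eqref{eq:c}.

\emph{The next angle.} Let $U=\phi(\chi)-\phi(X_0)$, $V=\phi(h)-\phi(\chi)$ and $q_0=\hE\phi(X_0)^2=1+O(\tau^{5/2})$. Then
\begin{equation}\label{eq:polar}
(qq_0)^{1/2}\vartheta_+^2=\|U+V\|_2^2-(q^{1/2}-q_0^{1/2})^2.
\end{equation}
Write $\vartheta=2\sin(\varphi/2)$ with $\varphi\in[0,\pi]$. The arccosine kernel formula \citep{Cho2009} gives
\[
\vartheta^2-\E U^2=\tfrac{4b^2}\pi(\sin\varphi-\varphi\cos\varphi)\asymp\vartheta^3.
\]
Since $|U|\leq\sqrt2\vartheta\|\zeta\|$, regularity gives $\|U\|_2^2=\E U^2+O(\tau^{5/2}\vartheta^2)$. By \eqref{eq:rem}, $\|V-\phi'(\chi)^2W\|_2\leq Cd$. The function $U\phi'(\chi)^2W$ is odd in $Y$, so its empirical mean is $O(\tau^{5/2}\vartheta\|w\|)$, and $|\hE[UV]|\leq C\vartheta d$. Finally, $\kappa c^2-Cd^2\leq\|V\|_2^2\leq2c^2$, where the lower bound uses $\E\phi'(\chi)^4\geq1$ and $c\leq2\|w\|+d$. These estimates, \eqref{eq:q} and \eqref{eq:polar} give \eqref{eq:angle}.

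\emph{Damping.} Let $\Pi=\{X_0>0\}\setminus\bigcup_{s'<s}\Omega_{s'}$. On $\Pi$, all earlier passes have the same slope $a+b$. By Proposition~\ref{prop:rep} and the form of the updates, the preactivation of pass $s'$ is a combination of the columns of $\bX_k$ and earlier backward vectors. Likewise, $\theta_{k+1}^*b_{k+1,s'}$ is a combination of the columns of $\bY_k$ and the forward vectors up to $s'$. By induction on $s'<s$, both $f_{k,s'}$ and $b_{k,s'}$ agree on $\Pi$ with linear functions of $\zeta$, and hence so does $v$. Thus there is $\lambda\in\R^{2\bar n}$ such that
\[
v-g=\langle\lambda,\zeta\rangle\ \text{ on }\Pi\cap\{\chi>0\},\qquad
v-g=\langle\lambda,\zeta\rangle+2bW\ \text{ on }\Pi\cap\{\chi<0\}.
\]
As $\vartheta\leq1$, the set $\{X_0>0,\ \chi>0,\ |\langle\lambda,\zeta\rangle|\geq\|\lambda\|/10\}$ has Gaussian measure at least $\frac13-\frac1{12}$. At least a fifth of the neurons therefore lie both in this set and in $\Pi$. The first identity gives $\|\lambda\|\leq Cd$, and the second then gives $\|W1_{\Pi\cap\{\chi<0\}}\|_2\leq Cd$.

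The set $\{X_0>0>\chi,\ W\geq\|w\|\}$ has Gaussian measure at least $\kappa\vartheta$, because $X$ and $Y$ are independent. So $\|w\|^2(\kappa\vartheta-C\tau)\leq Cd^2$. Since $\tau\|w\|^2\leq Cd^2$ and $c\leq2\|w\|+d$, we obtain \eqref{eq:damp}.
\end{proof}

No Gram matrix was inverted above, so it does not matter if the vectors of different passes are nearly dependent. We now iterate over the layers.

\begin{proposition}[Many Layers]\label{prop:many}
There is $J$ such that for every pass $s$ and every $k\leq l-J$, we have $f_{k,s}\neq0$ and $c_k\leq C\tau_k^{3/2}$. If also $k\geq k_0$, then $\vartheta_k\leq C\tau_k$ and $\hP(\Omega_s)\leq C\tau_k$. Moreover,
\[
\sum_{k\leq l-J}|\log q_k|\leq C\sum_{j=1}^lj^{-2\alpha},
\]
and the terms with $k\leq4k_0$ contribute at most $C$.
\end{proposition}
\begin{proof}
We use induction on $s$, enlarging $C$ and $J$ at each of the $\bar n$ stages. The earlier passes supply the hypothesis of \eqref{eq:damp} on $\Omega_{s'}$ for $k\geq k_0$. We may assume $l>J$, and hence $4k_0\leq l/2$. Throughout, $k\leq l-J$, and \eqref{eq:q} keeps the forward vectors nonzero.

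\emph{The first $k_0$ layers.} Here $\tau\asymp l^{-\alpha}$, and Proposition~\ref{prop:rep} gives $c_1\leq C\tau_1^{5/2}$. Gr\"onwall's inequality applied to \eqref{eq:c} yields
\[
c_k^2+\sum_{k'<k}d_{k'}^2\leq Cl^{-3\alpha}\qquad(k\leq k_0).
\]
In particular, the hypothesis $c\leq\tau^{4/3}$ persists. By \eqref{eq:angle} and Young's inequality,
\[
\vartheta_+^2\leq\vartheta^2-\kappa\vartheta^3+C(d^{3/2}+c^2).
\]
By H\"older's inequality, the last terms sum to at most $Cl^{-2\alpha}$ over $k<k_0$. For $\kappa\leq\frac13$, the map $y\mapsto y-\kappa y^{3/2}$ is nondecreasing and $1$-Lipschitz on $[0,4]$, and its $k$th iterate is at most $C/k^2$. Hence $\vartheta_{k_0}\leq Cl^{-\alpha}$.

\emph{The remaining layers.} For a large constant $M$, put $\rho=M\tau$ and introduce the scalars
\[
x=c^2/\rho^3,\qquad y=\vartheta^2/\rho^2,\qquad z=d/\rho^2,\qquad\mathcal V=x+\mu(y-1)^2.
\]
We choose $A\geq4$, then $\mu\in(0,1/A]$, then $M$ and finally $J$, so that the bound $\mathcal V\leq A\mu$ passes from each layer to the next. It holds at $k_0$ for large $M$, since there $x\leq\mu$ and $y\leq1$.

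Suppose that it holds at $k$. Then $x\leq1$ and $y\leq1+\sqrt A$, so all of Proposition~\ref{prop:layer} applies for large $J$. Let $o(1)$ denote terms that become arbitrarily small when first $M$ and then $J$ is large. We have $\rho=o(1)$, $\rho_+/\rho=1+o(\rho)$, $\tau\bar c^2=o(\rho^4)$ and $\rho z^2\leq C$. Thus \eqref{eq:c}--\eqref{eq:damp} become
\begin{gather*}
(x_+-x)/\rho\leq-\tfrac12z^2+o(1),\qquad x\sqrt y\leq Cz^2,\\
\kappa x-Cy^{3/2}-C\sqrt y\,z-o(1)(1+z^2)\leq(y_+-y)/\rho\leq-\kappa y^{3/2}+C\sqrt y\,z+Cx+o(1),
\end{gather*}
with $C$ and $\kappa$ independent of $A$, $\mu$ and $M$. From \eqref{eq:angle} and $\rho z^2\leq C$ we also get $|y_+-y|\leq C_A\rho(1+z)$. It follows that
\[
(\mathcal V_+-\mathcal V)/\rho\leq-\tfrac12z^2+2\mu(y-1)(y_+-y)/\rho+o(1)(1+z^2).
\]
Use the lower bound on $y_+-y$ when $y\leq1$ and the upper bound when $y>1$. The cross term satisfies $2C\mu|y-1|\sqrt y\,z\leq\frac18z^2+C\mu^2y(y-1)^2$. After absorbing it and the term $o(1)z^2$, we retain $-\frac14z^2\leq-\kappa x\sqrt y$. So $(\mathcal V_+-\mathcal V)/\rho\leq\Psi+o(1)$, where
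\[
\Psi=\begin{cases}
-\kappa x\sqrt y-\kappa\mu(1-y)x+C\mu y&\text{if }y\leq1,\\
-\kappa x-\kappa\mu(y-1)+C_A\mu^2&\text{if }y>1.
\end{cases}
\]
The second line uses $x\leq A\mu$.

Suppose that $\mathcal V\geq A\mu/2$. If $y\leq1$, then $x\geq(A/2-1)\mu\geq\mu$. We fix $A$ with $\kappa(A/2-1)\geq2C$, which gives
\[
\Psi\leq-\kappa x\big(\tfrac12\sqrt y+\mu(1-y)\big)\leq-\kappa\mu^2.
\]
If $y>1$, then $y\geq2$ or $x\geq\mu$. So $\Psi\leq-\kappa\mu+C_A\mu^2\leq-\kappa\mu^2$ once $\mu$ is small. In both cases $\mathcal V_+\leq\mathcal V$ for large $M$ and $J$. If instead $\mathcal V<A\mu/2$, then $\mathcal V_+\leq\mathcal V+C_A\rho\leq A\mu$. This proves the bounds on $c$ and $\vartheta$.

\emph{Signs and norms.} We have
\begin{equation}\label{eq:signs}
\Omega_s\subset\{\chi X_0\leq0\}\cup\{|\chi|\leq\tau\}\cup\{|v|\geq\tau\},
\end{equation}
so $\hP(\Omega_s)\leq C(\vartheta+\tau)+c^2/\tau^2\leq C\tau$. Consider $L$ consecutive layers over which $j_k$ varies by a factor of at most $2$. Summing \eqref{eq:c} gives $\sum d^2\leq C(\tau^3+L\tau^4)$. By \eqref{eq:q} and Cauchy--Schwarz,
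\[
\sum|\log q|\leq C(L^{1/2}\tau^{3/2}+L\tau^2).
\]
For the first $4k_0$ layers this is at most $C$. For the block $2^i\leq j_k<2^{i+1}$ it is at most $C2^{i(1-2\alpha)}$, because $\alpha<1$. Summing over the blocks finishes the proof.
\end{proof}

We next consider the one point problem with the normalized ReLU $\phi(s)=\sqrt2\max\{s,0\}$. The scaling cancels the negative factor $\ell'$. We may therefore let $b_{k,t}$ denote the backward vectors of the output, so that $b_{l+1,t}=1$ and
\[
\theta_{k,t+1}=\theta_{k,t}+\eta\,\hat b_{k,t}\otimes\hat f_{k-1,t}.
\]
In layer $k$, put $\epsilon=\eta j_k^{-r/2}$ and $\omega=\epsilon_+/\epsilon$. We describe the limit $m\to\infty$ by functions of independent standard Gaussians $X_0,X_1,X_2,Y_0,Y_1$, and $\|\cdot\|_2$ now denotes the Gaussian $L^2$ norm. At step $t$, the function $H_t$ represents the normalized preactivation and $g_t$ represents $m_k^{1/2}b_{k,t}$. Let $q_t=\E\phi(H_t)^2$ and $P_t=\phi(H_t)/\sqrt{q_t}$, and abbreviate $q=q_1$.

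\begin{proposition}[Wide Limit]\label{prop:limit}
For fixed $l$ and $m\to\infty$, the inner products arising in the first three forward passes and the first two backward passes converge in probability to those of the following system.

\emph{Step $0$.} We have $H_0=X_0$ and $g_0=\phi'(X_0)Y_0$.

\emph{Step $1$, forward.} We have $H_1=X_0\cos\varphi+X_1\sin\varphi+cg_0$, with $(\varphi,c)=(0,\epsilon)$ in layer $1$. With $A=\E[P_0\phi(H_1)]$ and $B=\E[Y_0\phi(H_1)]$,
\begin{equation}\label{eq:fwd1}
\cos\varphi_+=A/\sqrt q,\qquad c_+=\omega(B+\epsilon A)/\sqrt q.
\end{equation}

\emph{Step $1$, backward.} Put $p=\E[g_1g_0]$, $\nu=\|g_1-pg_0\|_2$, $\beta=\E[g_1H_1]$ and $u=\E[g_1\partial_\varphi H_1]$. In layer $l$ we have $g_1=\phi'(H_1)(Y_0+\eta P_0)$. In the other layers, with the unit vector $P'=(P_1\cos\varphi_+-P_0)/\sin\varphi_+$,
\begin{equation}\label{eq:bwd}
g_1=\phi'(H_1)\Big(p_+Y_0+\nu_+Y_1+\epsilon p_+P_0+\omega^{-1}\big((\beta_+-c_+p_+)P_1+u_+P'\big)\Big).
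\end{equation}

\emph{Step $2$, forward.} Put $o=(g_1-pg_0)/\nu$. Then $H_2=\chi+\gamma_0g_0+\gamma_1o$, where $\chi$ is a standard Gaussian combination of $X_0,X_1,X_2$. Let $\gamma_2$ be its coefficient of $X_2$. We have $\gamma_1>0$ in layer $1$, and
\begin{equation}\label{eq:fwd2}
\gamma_{1,+}=\omega\Big(\E[Y_1P_2]+\epsilon\,\E[P_1P_2]\frac{\nu_+}{\|g_{1,+}\|_2}\Big),\qquad
\gamma_{2,+}=\operatorname{dist}\big(P_2,\operatorname{span}\{P_0,P_1\}\big).
\end{equation}
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:rep} in the order of computation. The terms $\bY^*f$ give the expectations against $Y_0$ and $Y_1$ in \eqref{eq:fwd1} and \eqref{eq:fwd2}. The terms $\bX^*g$ give the last part of \eqref{eq:bwd}, after a rotation of the basis by $\varphi_+$. The updates give the terms containing $\epsilon$. The terms with $\Gamma_k$ vanish because $m^{-1/2}\Gamma_k\to0$. The boundary values follow because $f_0$ and $b_{l+1}$ are the same at all steps.

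To justify the limits, note inductively that each vector is a piecewise linear function of $\zeta$ whose coefficients converge in probability. Products of two such functions are finite combinations of members of $\mathcal F$. The estimate $\delta_k\to0$ from the proof of Proposition~\ref{prop:reg}, which also holds for $r=0$, lets us replace their empirical means by Gaussian means. These are continuous at the limiting coefficients, because $H_0$ and $H_1$ have no atom at $0$.

Orthonormalization is continuous provided that $P_0,P_1$ and $g_0,g_1$ are linearly independent, which we verify along the way. If $c>0$, then $A,B>0$, so $c_+>0$. Also $P_1$ is then correlated with $Y_0$, while $P_0$ is not. Next, $\beta=B+\eta A>0$ in layer $l$, and \eqref{eq:fwd1} and \eqref{eq:bwd} give
\begin{equation}\label{eq:euler}
\beta=\sqrt q\,\beta_+/\omega.
\end{equation}
Hence $g_1\neq0$. But $g_1$ vanishes on $\{X_0>0>H_1\}$, a set of positive measure on which $g_0\neq0$.
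\end{proof}

The first step can be computed explicitly. On $\{X_0<0\}$ the term $cg_0$ vanishes, and on $\{X_0>0\}$ it equals $\sqrt2cY_0$. Put $\varsigma=(1+2c^2)^{1/2}$ and $\cos\bar\varphi=\cos\varphi/\varsigma$, so that $0\leq\varphi\leq\bar\varphi\leq\pi/2$. With $I(\varphi)=(\varphi-\sin\varphi\cos\varphi)/\pi$, integration in polar coordinates and Gaussian integration by parts give
\begin{equation}\label{eq:explicit}
\begin{gathered}
A=\cos\varphi+\tfrac\varsigma\pi(\sin\bar\varphi-\bar\varphi\cos\bar\varphi),\qquad B=c\big(1-\tfrac{\bar\varphi}\pi\big),\\
q=\varsigma^2(1-I(\bar\varphi))+I(\varphi),\qquad\E\phi'(H_1)^2=1-\tfrac{\bar\varphi-\varphi}\pi.
\end{gathered}
\end{equation}
We will also use
\begin{equation}\label{eq:bessel}
A\geq\tfrac1\pi,\qquad1+\tfrac14c^2\leq q\leq1+2c^2,\qquad q\sin^2\varphi_+\geq\big(1-\tfrac{\bar\varphi}\pi\big)^2(\sin^2\varphi+c^2).
\end{equation}
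The bound on $A$ and the upper bound on $q$ follow from \eqref{eq:explicit}. By Jensen's inequality, $\E[\phi(H_1)\mid X]$ has norm at least $1$, so $q\geq1+B^2$. The last bound is Bessel's inequality for $\phi(H_1)$ and the orthonormal functions $P_0$, $\phi'(X_0)X_1$ and $Y_0$.

In the next two propositions, $1\leq r<\frac52$, $\alpha=r/5$ and $l$ is large. Then $\epsilon=\eta\tau^{5/2}$, and both $\omega$ and $\tau_+/\tau$ are $1+o(\tau^2)$ as $j_k\to\infty$. By Proposition~\ref{prop:reg}, the bounds \eqref{eq:crude} and the bounds on $c$, $\vartheta$ and $q$ in Proposition~\ref{prop:many} pass to the limit, with constants independent of $l$. Thus for $k_0\leq k\leq l-J$,
\begin{equation}\label{eq:apriori}
\varphi+\|\chi-X_0\|_2\leq C\tau,\qquad c+|\gamma_0|+|\gamma_1|\leq C\tau^{3/2}.
\end{equation}
Lower bounds will come from the following observation. If a nonnegative sequence satisfies
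\begin{equation}\label{eq:source}
y_+\geq(1-C\tau)y+\kappa\tau^{\gamma+1}
\end{equation}
on the $k_0$ layers before some $k\leq l-J$, then $y_k\geq\kappa\tau_k^\gamma$ with a smaller $\kappa$. To see this, iterate over the last $\lfloor1/\tau_k\rfloor$ of these layers, on which $\tau$ varies by a factor of at most $2$.

\begin{proposition}[Backward Vectors After One Step]\label{prop:back}
There is $J$ such that for $3k_0\leq k\leq l-J$, the ratio $\varrho=\|g_1\|_2^2/\beta^2$ satisfies $\varrho\asymp\tau^{-2}$. Moreover, $\nu\geq\frac12\|g_1\|_2$, the ratio $\lambda=\nu_+/\nu$ is $1+O(\tau)$, and
\[
\big\|o-\lambda\phi'(H_1)Y_1-\varrho^{-1/2}\psi(X_0)\big\|_2\leq C\tau^{3/2}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:apriori}, $\bar\varphi\leq C\tau$. So \eqref{eq:fwd1} gives \eqref{eq:source} for $c$ with $\gamma=\frac32$. For $k\geq2k_0$, \eqref{eq:bessel} then gives it for $\sin^2\varphi$ with $\gamma=2$. For $k\geq3k_0$ we obtain
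\[
c\asymp\tau^{3/2},\qquad\varphi\asymp\tau,\qquad\bar\varphi-\varphi\asymp\tau^2,\qquad\sin\varphi_+=(1+O(\tau))\sin\varphi.
\]
The last two relations follow from $\cos\varphi-\cos\bar\varphi\asymp c^2$ and $\cos\varphi_+=\cos\varphi+O(\tau^3)$. Also $\beta_+/\beta=1+o(\tau^2)$ by \eqref{eq:euler}. At any fixed distance from the output, $\|g_1\|_2$ is bounded above and $\beta$ is bounded below uniformly in $l$, by \eqref{eq:crude}, \eqref{eq:euler} and \eqref{eq:bessel}. This provides the initial values for the two backward inductions below.

\emph{The components $p$ and $u$.} We have $\partial_\varphi\bar\varphi=1+O(\tau)$ and $\partial_c\bar\varphi=O(\tau^{1/2})$. Differentiating \eqref{eq:explicit} gives
\begin{align*}
\partial_\varphi A&=-\big(1-\tfrac{\bar\varphi}\pi\big)\sin\varphi,&\partial_\varphi B&=-\tfrac c\pi+O(\tau^{5/2}),&\partial_\varphi\sqrt q&=O(\tau^3),\\
\partial_cA&=O(\tau^{5/2}),&\partial_cB&=1-\tfrac{\bar\varphi}\pi+O(\tau^2),&\partial_c\sqrt q&=2c+O(\tau^{5/2}).
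\end{align*}
For $\partial=\partial_\varphi$ and $\partial=\partial_c$, the mean $\E[g_1\partial H_1]$ equals $u$ and $p$ respectively. By \eqref{eq:bwd}, it is
\[
p_+(\partial B+\epsilon\,\partial A)+\omega^{-1}\Big((\beta_+-c_+p_+)\partial\sqrt q+u_+\frac{\cos\varphi_+\,\partial\sqrt q-\partial A}{\sin\varphi_+}\Big).
\]
In terms of $\tilde u=u(2\pi/\sin\varphi)^{1/2}$, this reads
\[
\begin{pmatrix}\tilde u\\p\end{pmatrix}
=\left[\begin{pmatrix}a_1&-a_0\\a_0&a_2\end{pmatrix}+O(\tau^2)\right]\begin{pmatrix}\tilde u_+\\p_+\end{pmatrix}+O(\tau^{3/2})\beta_+,
\]
where
\[
a_0=c\Big(\frac2{\pi\sin\varphi}\Big)^{1/2}=O(\tau),\qquad a_1=a_2\Big(\frac{\sin\varphi}{\sin\varphi_+}\Big)^{1/2},\qquad a_2=1-\frac{\bar\varphi}\pi.
\]
By \eqref{eq:bessel}, $a_1\leq q^{1/4}a_2^{1/2}$. So $a_1$ and $a_2$ both lie in $[1-C\tau,1-\kappa\tau]$. The part with $a_0$ is skew and affects the norm only at order $\tau^2$. For large $J$, the matrix in brackets thus has norm at most $1-\kappa\tau$. The ratio $y=\|(\tilde u,p)\|/\beta$ satisfies $y\leq(1-\kappa\tau)y_++C\tau^{3/2}$, and backward induction from $l-J$ gives $y\leq C\tau^{1/2}$. Hence
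\begin{equation}\label{eq:pu}
|p|+|u|\leq C\tau^{1/2}\beta.
\end{equation}
We keep this constant fixed and enlarge $J$.

\emph{The norm.} By \eqref{eq:bwd}, \eqref{eq:pu} and $\|H_1-X_0\|_2\leq C\tau$, we have
\begin{equation}\label{eq:g1}
g_1=\nu_+\phi'(H_1)Y_1+\tilde g,\qquad\|\tilde g-\beta\psi(X_0)\|_2\leq C\tau^{1/2}\beta.
\end{equation}
The two summands are orthogonal, since neither $\tilde g$ nor $H_1$ depends on $Y_1$. Now $\E\psi(X_0)^2=2$, $\nu_+^2=\|g_{1,+}\|_2^2-p_+^2$ and $1-\E\phi'(H_1)^2\asymp\tau^2$. Therefore
\[
(1-C\tau^2)\varrho_++1\leq\varrho\leq(1-\kappa\tau^2)\varrho_++3.
\]
At the initial layer $\varrho$ is bounded above, and $\varrho\geq\|H_1\|_2^{-2}\geq\frac12$. Since $0\leq\tau^{-2}-\tau_+^{-2}\leq1$, backward induction gives $\varrho\asymp\tau^{-2}$.

By \eqref{eq:pu}, $|p|\leq C\tau^{3/2}\|g_1\|_2$, so $\nu=(1-O(\tau^3))\|g_1\|_2$. Subtracting $pg_0$ from \eqref{eq:g1} and dividing by $\nu$ gives the expansion of $o$. Taking norms in that expansion gives $\lambda=1+O(\tau)$.
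\end{proof}

\begin{proposition}[Forward Vectors After Two Steps]\label{prop:second}
There is $J$ such that $\log q_2\asymp j_k^{-r/2}$ for $4k_0\leq k\leq l-J$, and $q_2\asymp1$ for $l-J<k\leq l$.
\end{proposition}
\begin{proof}
In every layer $k<l$, Gaussian integration by parts gives
\[
\E[Y_1P_2]=q_2^{-1/2}\gamma_1\lambda\,\E[\phi'(H_1)\phi'(H_2)].
\]
Since $\phi,\phi'\geq0$, \eqref{eq:fwd2} shows that $\gamma_1\geq0$ in all layers. For $3k_0\leq k\leq l-J$, the inclusion \eqref{eq:signs} and \eqref{eq:apriori} give $\E[\phi'(H_1)\phi'(H_2)]\geq1-C\tau$. In this range we also have $q_2=1+O(\tau^{3/2})$ and $\E[P_1P_2]\geq\frac12$. By Proposition~\ref{prop:back}, $\gamma_1$ satisfies \eqref{eq:source} with $\gamma=\frac32$. Hence $\gamma_1\asymp\tau^{3/2}$ for $4k_0\leq k\leq l-J$.

Apply \eqref{eq:square} with $v=\gamma_0g_0+\gamma_1o$. The function $\psi(\chi)$ is orthogonal to $g_0$ and to $\phi'(H_1)Y_1$, and $\E[\psi(\chi)\psi(X_0)]=2+O(\tau)$. So
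\[
q_2=1+4\gamma_1\varrho^{-1/2}+O(\tau^3).
\]
The middle term is of order $\tau^{5/2}=j_k^{-r/2}$. This proves the first claim for large $J$.

In the last $J$ layers, $q_2$ and $\|H_2\|_2$ are bounded above by the operator norm bounds. At $k=l-J$ we have $\gamma_{2,+}\geq\E[Y_1P_2]\geq\kappa$, because $P_0$ and $P_1$ are orthogonal to $Y_1$. In any layer, \eqref{eq:fwd2} gives
\[
q_2\geq q_2\gamma_{2,+}^2\geq\E\operatorname{Var}\big(\phi(H_2)\mid X_0,X_1,Y_0,Y_1\big).
\]
The variable $H_2-\gamma_2X_2$ is independent of $X_2$ and lies in a fixed bounded interval with probability at least $\frac12$. The variance of $\phi(y+\gamma_2X_2)$ is continuous and positive on $\{(y,\gamma_2):\gamma_2>0\}$. A positive lower bound on $\gamma_2$ thus yields positive lower bounds on $q_2$ and $\gamma_{2,+}$. We repeat this $J$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Proposition~\ref{prop:reg}, choose $K$ so that the outcome is $K$-regular with probability at least $1-\delta$. As $2\alpha>1$, Proposition~\ref{prop:many} gives $\|f_{k,i,t}\|\asymp\|x_{i,t}\|$ for $k\leq l-J$. This is (ii). Applying \eqref{eq:crude} to the at most $J$ remaining hidden layers and to the output gives (i). The angle bound in (iii) follows from the bound on $\vartheta_{k+1}$ and the triangle inequality. It implies $\tr(F_{k,t}^2)\geq(1-C\tau_k^2)\tr(F_{k,t})^2$, which bounds the soft rank.
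\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eos}]
We use the backward vectors of the output, which the normalization does not change. Let $U=[\hat b_{k,0}\otimes\hat f_{k-1,0}]_k$. In the original variables,
\[
S_0=\frac{\ell''(N_0)(\partial_UN)^2+\ell'(N_0)\partial_U^2N}{|\ell'(N_0)|\,\partial_UN}.
\]
By Proposition~\ref{prop:limit}, $\partial_UN=\sum_k\|b_{k,0}\|\|f_{k-1,0}\|\to l+1$. The output is almost surely locally multilinear in the layers. So $\partial_U^2N$ is a sum over $k<k'$ of terms $2\|b_{k',0}\|\|f_{k-1,0}\|\langle\hat b_{k,0},w_{k,k'}\rangle$, where $w_{k,k'}$ is the adjoint Jacobian of $f_{k'-1}$ with respect to $\theta_kf_{k-1}$ applied to $\hat f_{k'-1,0}$. This vector depends only on the hidden weights and is bounded in probability. Given those weights, $b_{k,0}$ and $N_0$ are centered Gaussians whose covariances have norm of order $1/m$. Thus $\partial_U^2N\to0$ and $N_0\to0$. Since $\ell''(0)/|\ell'(0)|=\frac12$, (i) follows.

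The limit of $N_1$ is $(B+\eta A)\lim\|f_{l-1,1}\|$, with $A$ and $B$ taken in layer $l$. By \eqref{eq:bessel} it is at least $\eta/\pi$, and this inequality is invariant under the normalization. The operator norm bounds give $q\leq C$ in all layers, for every $r$. So $c\geq\kappa$ in layer $l$ by \eqref{eq:fwd1}, and the last inequality of \eqref{eq:bessel} bounds the final angle from below. This proves (ii).

The derivation of \eqref{eq:fwd1} also applies to the identity, for which $A=\cos\varphi$ and $B=c$. In the limit, induction gives $\|f_{k-1,1}\|\cos\varphi_k=1$ and $\|f_{k-1,1}\|c_k=k\epsilon_k$. Hence $N_1\to\eta l+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
By Proposition~\ref{prop:limit}, $\Phi_{l,t}^2$ is the product of $q_t$ over the hidden layers. If $r=0$, then \eqref{eq:fwd1} and \eqref{eq:bessel} give $c_+\geq\eta/(\pi\sqrt q)$. So $qq_+\geq1+\eta^2/(4\pi^2)$ for every pair of consecutive layers, which proves the first claim.

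Let $1\leq r<\frac52$. By \eqref{eq:bessel} and Proposition~\ref{prop:many}, $0\leq\log q\leq Cj_k^{-3r/5}$ for $k\leq l-J$, and $1\leq q\leq C$ in the other layers. This bounds $\Phi_{l,1}$. The first $4k_0$ layers contribute $O(1)$ to $\log\Phi_{l,2}$ by Proposition~\ref{prop:many}, and they contribute $O(1)$ to $\sum_jj^{-r/2}$. Proposition~\ref{prop:second} accounts for all the remaining layers.
\end{proof}

\end{document}
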